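\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\FFblc}{\mathcal{F}_{\rm blc}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Fn}{\widehat{F}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{A Short Proof of the Characterisation of\\ Bi-Log-Concave Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen, Kolesnyk and Wilke characterised the distribution functions $F$ with concave $\log F$ and $\log(1-F)$ in three ways: by exponential bounds, by monotone hazard functions, and by a differential inequality for the density. We give a short proof of their theorem. The regularity of the density, which is the main difficulty, follows from one observation: the logarithmic hazard function and the negative logarithmic reverse hazard function are both non-decreasing, and their sum is $\logit F$. We also reprove the same authors' results on shape-constrained confidence bands. All their rates for moments and moment generating functions follow from a single bound, which needs no weighted empirical processes.
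\end{abstract}

\paragraph{AMS subject classifications.}
26A51, 62E10, 62G15, 62G20.

\paragraph{Key words.}
confidence band, hazard, logit, reverse hazard, shape constraint.

\section{Introduction}

Shape constraints often imply more than their definitions suggest. A purely qualitative assumption may force a distribution to have a regular density and light tails. It may also permit inference about quantities such as the mean, which is impossible in a fully nonparametric model (Bahadur and Savage, 1956). The following constraint, introduced by D\"umbgen, Kolesnyk and Wilke (2017), has all these effects.

\begin{Definition}[Bi-log-concavity]
We say that a distribution function $F$ is \textsl{bi-log-concave} if the two maps $\log F, \log(1-F) : \R \to [-\infty,0]$ are concave.
\end{Definition}

This class contains all distributions with a log-concave density (Bagnoli and Bergstrom, 2005), and many multimodal ones. Saumard (2019) studies its isoperimetric and convolution properties. Laha and Wellner (2017) and Laha et al.\ (2021) replace the logarithm by powers. The starting point of these papers is Theorem~1 of D\"umbgen et al.\ (2017). It shows in particular that, point masses aside, a bi-log-concave $F$ has a density $f$ which is locally Lipschitz on $\{0<F<1\}$ and satisfies $-f^2/(1-F) \le f' \le f^2/F$.

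The original proof estimates upper and lower limits of difference quotients of $f$. It converts these estimates into Lipschitz bounds with a lemma based on bisection, and then shrinks intervals to obtain the sharp inequalities. The converse takes another limit computation and the same lemma. Laha and Wellner (2017) follow the same route, and we are not aware of a different one. Our proof needs none of these steps. It uses the identity
\begin{equation}
\label{eq:key}
	\log \frac{F}{f} + \log \frac{f}{1-F} \ = \ \log \frac{F}{1-F} \ =: \ \logit F .
\end{equation}
Both summands on the left are non-decreasing, so neither can increase faster than $\logit F$. This principle for monotone summands is well known from the theory of comonotonic functions; see Denneberg (1994). Our contribution is its application to \eqref{eq:key}. Differentiability of $F$ is obtained by squeezing it between two smooth functions, a standard device for functions which are both semiconcave and semiconvex (cf.\ Cannarsa and Sinestrari, 2004).

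Section~\ref{sec:blc} states the characterisation. Section~\ref{sec:bands} recalls the confidence bands of D\"umbgen et al.\ (2017), and Section~\ref{sec:consistency} recovers their consistency results and rates. The proofs are collected in Section~\ref{sec:proofs}. The proof of the characterisation comes first and is independent of Sections~\ref{sec:bands} and~\ref{sec:consistency}.

\section{Bi-log-concave distribution functions}
\label{sec:blc}

For a distribution function $F$ put $J(F) := \{x \in \R : 0 < F(x) < 1\}$. This set is empty only for point masses. We call $F$ \textsl{regular} if it is continuous on $\R$ and differentiable on $J(F)$. In that case $J(F)$ is an open interval, on which we write $f := F'$. By an $L^1$-derivative of $f$ we mean a locally integrable function of which $f$ is an indefinite integral.

\begin{Theorem}[D\"umbgen et al., 2017, Theorem~1]
\label{thm:main}
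Let $F$ be a distribution function with $J(F) \ne \emptyset$. Then each of the following properties implies the other three.

\noindent
(i) \ $F$ is bi-log-concave.

\noindent
(ii) \ $F$ is regular, and for all $x \in J(F)$ and $t \in \R$,
\begin{equation}
\label{eq:tangents}
	1 - (1 - F(x)) \exp\Bigl( - \frac{f(x)\,t}{1 - F(x)} \Bigr)
	\ \le \ F(x+t) \ \le \
	F(x) \exp\Bigl( \frac{f(x)\,t}{F(x)} \Bigr) .
\end{equation}

\noindent
(iii) \ $F$ is regular, and on $J(F)$ its hazard function $f/(1-F)$ is non-decreasing while its reverse hazard function $f/F$ is non-increasing.

\noindent
(iv) \ $F$ is regular, and on $J(F)$ the function $f$ is bounded, strictly positive and locally Lipschitz, with an $L^1$-derivative $f'$ such that
\begin{equation}
\label{eq:second}
	- \frac{f^2}{1-F} \ \le \ f' \ \le \ \frac{f^2}{F} .
\end{equation}
\end{Theorem}

We write $\FFblc$ for the class of these distribution functions. The Lipschitz property in (iv) cannot be weakened to differentiability almost everywhere.

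\begin{Example}[Cantor density]
Let $S$ be the Cantor function, and let $F$ have density $f = 2(1+S)/3$ on $(0,1)$. Then $f$ is continuous, bounded and positive on $J(F)$. Its pointwise derivative vanishes almost everywhere and thus satisfies \eqref{eq:second}. But $f$ is not locally Lipschitz, so $F \notin \FFblc$.
\end{Example}

\begin{Remark}
Let $F$ be regular and $\rho \ge 0$. Then $f/(1-F)^\rho$ is non-decreasing and $f/F^\rho$ is non-increasing if and only if (iv) holds with both bounds in \eqref{eq:second} multiplied by $\rho$. This is the main step in Theorem~2 of Laha and Wellner (2017), where $\rho = 1 - s^*$. Our proof of (iii) $\Leftrightarrow$ (iv) covers it too. One uses $F^\rho$ and $(1-F)^\rho$ in \eqref{eq:bounded} and \eqref{eq:PQ} below, so that the sum in \eqref{eq:key} becomes $\rho \logit F$.
\end{Remark}

\section{Confidence bands}
\label{sec:bands}

Consider an independent sample of size $n$ from a continuous distribution function $F$, with order statistics $X_{(1)} < \cdots < X_{(n)}$ and empirical distribution function $\Fn$. Let $L_n \le U_n$ be non-decreasing functions computed from the sample, with $L_n < 1$, $U_n > 0$ and $\Pr(L_n \le F \le U_n) \ge 1 - \alpha$. This band is called \textsl{consistent} if $L_n(x) \to_p F(x)$ and $U_n(x) \to_p F(x)$ for each $x \in \R$. For rates of convergence, D\"umbgen et al.\ (2017) use a quantitative assumption, which the Kolmogorov--Smirnov band satisfies with $\gamma = 0$.

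\paragraph{Condition (*).}
There exist $\gamma \in [0,1/2)$ and $\kappa, \lambda > 0$ such that, with $\eps_n := n^{-1/(2-2\gamma)}$,
\[
	\max\{\Fn - L_n, U_n - \Fn\} \ \le \ \kappa n^{-1/2} \bigl( \Fn (1 - \Fn) \bigr)^\gamma
	\quad\text{wherever} \ \ \lambda \eps_n \le \Fn \le 1 - \lambda \eps_n .
\]

\paragraph{The refined band.}
Let $\GG_n := \{G \in \FFblc : L_n \le G \le U_n\}$, and let $L_n^o$ and $U_n^o$ be the pointwise infimum and supremum of this family. If $\GG_n$ is empty, put $L_n^o \equiv 1$ and $U_n^o \equiv 0$. Thus $L_n^o \le U_n^o$ if and only if $\GG_n \ne \emptyset$. Let $\GG_n^o$ be the set of \textsl{all} distribution functions $G$ with $L_n^o \le G \le U_n^o$. The accuracy of the resulting confidence bounds for $\int \phi \, dF$ is measured by
\[
	D_n(\phi) \ := \ \sup_{G \in \GG_n^o} \Bigl| \int \phi \, dG - \int \phi \, dF \Bigr| .
\]
Throughout, suprema over the empty set are $0$, and an undefined term makes a supremum infinite.

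\section{Consistency properties}
\label{sec:consistency}

In this section $F$ is fixed and $n \to \infty$. The first result concerns the band itself.

\begin{Theorem}[D\"umbgen et al., 2017, Theorem~3]
\label{thm:consistency}
Let $(L_n,U_n)$ be consistent.

\noindent
(i) \ If $F \notin \FFblc$, then $\Pr(L_n^o \le U_n^o) \to 0$.

\noindent
(ii) \ If $F \in \FFblc$, then $\Pr(L_n^o \le U_n^o) \ge 1 - \alpha$ and
\[
	\delta_n := \sup_{G \in \GG_n} \|G - F\|_\infty \ \to_p \ 0 ,
	\qquad
	\sup_{G \in \GG_n} \, \sup_{x \in K} |h_G(x) - h_F(x)| \ \to_p \ 0 .
\]
Here $K \subset J(F)$ is any compact interval, and $h_G$ may be $G'$, $(\log G)'$ or $(\log(1-G))'$. Further, let $x_1, x_2 \in J(F)$, $b_1 < (f/F)(x_1)$ and $b_2 < (f/(1-F))(x_2)$. Then with probability tending to one,
\begin{align*}
	U_n^o(x) \ &\le \ U_n(x') \, e^{b_1(x - x')}
		&&\text{whenever} \ x \le x' \le x_1 , \\
	1 - L_n^o(x) \ &\le \ (1 - L_n(x')) \, e^{-b_2(x - x')}
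		&&\text{whenever} \ x \ge x' \ge x_2 .
\end{align*}
\end{Theorem}

For $F \in \FFblc$ let $T_1, T_2 \in (0,\infty]$ be the suprema over $J(F)$ of $f/F$ and $f/(1-F)$, respectively. From now on $\phi : \R \to \R$ is absolutely continuous on bounded intervals, and $x^\pm := \max\{\pm x, 0\}$. The next theorem treats polynomial and exponential integrands together.

\begin{Theorem}
\label{thm:functionals}
Let $F \in \FFblc$ and $w(x) := \exp(- c_1 x^- - c_2 x^+)$ with $0 < c_j < T_j$ for $j=1,2$. Assume that $\int |\phi'| w \, dx < \infty$.

\noindent
(i) \ If $(L_n,U_n)$ is consistent, then $D_n(\phi) \to_p 0$.

\noindent
(ii) \ Under Condition~(*), $D_n(\phi) = O_p(R_n)$ with
\[
	R_n \ := \ \int |\phi'| \min\{w, n^{-1/2} w^\gamma\} \, dx .
\]
\end{Theorem}

A suitable weight $w$ exists whenever
\begin{equation}
\label{eq:growth}
	|\phi'(x)| \ \le \ \exp(a + b_1 x^- + b_2 x^+)
	\quad\text{with} \ a \in \R, \ 0 \le b_j < T_j ,
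\end{equation}
so part~(i) contains Corollary~4 of D\"umbgen et al.\ (2017). Their rates were originally derived from a weighted uniform bound for the empirical process and a decomposition into five integrals. Here they follow on bounding the minimum in $R_n$ by a geometric mean.

\begin{Corollary}[D\"umbgen et al., 2017, Theorem~5]
\label{cor:rates}
Let $F \in \FFblc$, and assume Condition~(*).

\noindent
(i) \ Let $k \ge 1$ and $|\phi'(x)| = O(|x|^{k-1})$ as $|x| \to \infty$. Then $D_n(\phi)$ is of order $O_p(n^{-1/2})$ if $\gamma > 0$, and of order $O_p(n^{-1/2} (\log n)^k)$ if $\gamma = 0$.

\noindent
(ii) \ Under \eqref{eq:growth}, $D_n(\phi) = O_p(n^{-\beta})$ for every $\beta \in (0,1/2]$ with
\[
	\beta \ < \ \frac{1 - \max\{b_1/T_1, b_2/T_2\}}{2(1-\gamma)} .
\]
\end{Corollary}

\section{Proofs}
\label{sec:proofs}

The proof of Theorem~\ref{thm:main} uses only three textbook facts; see Rockafellar (1970) for the first two and Rudin (1987, Chapter~7) for the third.
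\begin{itemize}
\item[(A)] A concave function $\psi : \R \to [-\infty,\infty)$ is continuous and has a supporting line at each interior point of $\{\psi > -\infty\}$.
\item[(B)] For a differentiable function on an open interval it is equivalent to be concave, to lie below all its tangents, and to have a non-increasing derivative.
\item[(C)] A locally Lipschitz function on an open interval is differentiable almost everywhere, and up to null sets this derivative is its unique $L^1$-derivative. In particular, the function is non-decreasing if and only if its derivative is non-negative almost everywhere.
\end{itemize}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Write $J := J(F)$.

\smallskip\noindent
\textbf{Proof of (i) $\Rightarrow$ (ii).} \
By right-continuity, $J$ contains two points $y < z$. Since $\log F$ is finite on $(y,\infty)$ and $\log(1-F)$ is finite on $(-\infty,z)$, fact (A) shows that $F$ is continuous on $\R$. Hence $J$ is open. For $x \in J$, supporting lines of $\log F$ and $\log(1-F)$ at $x$ provide numbers $p, q$ with
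\[
	1 - (1 - F(x)) e^{-qt} \ \le \ F(x+t) \ \le \ F(x) e^{pt}
	\quad\text{for all} \ t \in \R .
\]
The upper bound minus the lower bound is smooth, non-negative and zero at $t = 0$. So the two bounds have the same value and the same derivative there. Thus $F$ is differentiable at $x$ with $f(x) = p F(x) = q (1 - F(x))$, and the display is \eqref{eq:tangents}.

\smallskip\noindent
\textbf{Proof of (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i).} \
By \eqref{eq:tangents}, $\log F$ and $\log(1-F)$ lie below their tangents on $J$, so (B) gives (iii). If (iii) holds, then by (B) both functions are concave on $J = (a,b)$. As $F$ is continuous and vanishes to the left of $J$, the non-decreasing function $\log F$ is concave on $\{x \in \R : x \le b\}$. Hence $\log F(x) = \log F(\min\{x,b\})$ is concave on $\R$, being a non-decreasing concave function of a concave function. The case of $\log(1-F)$ is symmetric.

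\smallskip\noindent
\textbf{Proof of (iii) $\Leftrightarrow$ (iv).} \
Assume (iii), and let $x, y \in J$. If $y \ge x$, then $f(y) \le (f/F)(y) \le (f/F)(x)$. If $y \le x$, the same holds with $1-F$ in place of $F$. Therefore
\begin{equation}
\label{eq:bounded}
	f(y) \ \le \ \frac{f(x)}{\min\{F(x), 1 - F(x)\}} .
\end{equation}
Fixing $x$ shows that $f$ is bounded. Since $F$ is not constant on $J$, we may instead fix $y$ with $f(y) > 0$, and this shows that $f > 0$ on $J$. Now the functions
\begin{equation}
\label{eq:PQ}
	P \ := \ \log \frac{F}{f}
	\quad\text{and}\quad
	Q \ := \ \log \frac{f}{1-F}
\end{equation}
are non-decreasing with sum $\logit F$, whence
\[
	0 \ \le \ P(y) - P(x) \ \le \ \logit F(y) - \logit F(x)
	\quad\text{for} \ x < y \ \text{in} \ J .
\]
Both $F$ and $\logit F$ have locally bounded derivatives on $J$. So $P$ is locally Lipschitz, and so is $f = F e^{-P}$.

Thus under either (iii) or (iv), $f$ is positive and locally Lipschitz. Then $P$ and $Q$ are well defined and locally Lipschitz, and almost everywhere
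\[
	f P' \ = \ \frac{f^2}{F} - f' ,
	\qquad
	f Q' \ = \ f' + \frac{f^2}{1-F} .
\]
Property (iii) says that $P$ and $Q$ are non-decreasing. By (C), this is the case if and only if \eqref{eq:second} holds almost everywhere. Setting $f' := 0$ on the exceptional null set makes \eqref{eq:second} hold everywhere.
\end{proof}

In the remaining proofs, the comparison of derivatives with chords, the exponential tail bounds and the use of Fubini's theorem are taken from D\"umbgen et al.\ (2017). Integrating pointwise moment bounds for $\Fn - F$ is familiar from the study of Kantorovich distances; see Bobkov and Ledoux (2019).

\begin{proof}[\bf Proof of Theorem~\ref{thm:consistency}]
For $m \ge 2$ choose points $z_j$ with $F(z_j) = j/m$, $0 < j < m$. By monotonicity,
\[
	\delta_n \ \le \ 1/m + \max_j \bigl( |L_n - F| + |U_n - F| \bigr)(z_j) .
\]
Hence $\delta_n \to_p 0$, whether or not $F \in \FFblc$. This is the only consequence of consistency used below.

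Concavity is preserved under pointwise limits. So a continuous $F \notin \FFblc$ has uniform distance $d > 0$ from $\FFblc$, and $\Pr(\GG_n \ne \emptyset) \le \Pr(\delta_n \ge d) \to 0$. This proves (i).

Now let $F \in \FFblc$, so that $\Pr(F \in \GG_n) \ge 1 - \alpha$. Take $\eta > 0$ with $K + [-\eta,\eta] \subset J(F)$. On this compact set $F$ is bounded away from $0$ and $1$. With probability tending to one, the same is true uniformly for all $G \in \GG_n$. For $h_G = G'/G$, concavity yields
\begin{align*}
	h_G(x) \ \le \ \frac{\log G(x) - \log G(x - \eta)}{\eta}
	\ &= \ \frac{\log F(x) - \log F(x - \eta)}{\eta} + o_p(1) \\
	&\le \ h_F(x - \eta) + o_p(1)
\end{align*}
uniformly in $x \in K$ and $G \in \GG_n$. Likewise $h_G(x) \ge h_F(x + \eta) + o_p(1)$. Since $h_F$ is continuous by Theorem~\ref{thm:main} and $\eta$ may be arbitrarily small, the claim about $G'/G$ follows. It carries over to $G' = G h_G$ and $(\log(1-G))' = - G h_G/(1-G)$.

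In particular, with probability tending to one, $(G'/G)(x_1) > b_1$ for all $G \in \GG_n$. Then the concave function $\log G(x) - b_1 x$ is non-decreasing on $(-\infty,x_1]$, so $G(x) \le U_n(x') e^{b_1(x - x')}$ for $x \le x' \le x_1$. Taking the supremum over $G$ gives the bound for $U_n^o$. The right tail is symmetric.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:functionals}]
We write $C$ for constants which may change from line to line but do not depend on $n$, $x$, $G$ or the data.

Suppose first only that $\delta_n \to_p 0$. Choose $x_1, x_2 \in J(F)$ with $(f/F)(x_1) > c_1$ and $(f/(1-F))(x_2) > c_2$. By the previous proof, with probability tending to one all $G \in \GG_n$ satisfy the corresponding inequalities. On this event \eqref{eq:tangents} gives
\[
	G(x) \le e^{c_1(x - x_1)}
	\quad\text{and}\quad
	1 - G(x) \le e^{-c_2(x - x_2)}
	\quad\text{for all} \ x \in \R ,
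\]
each bound being trivial where its exponent is positive. These bounds extend to $\GG_n^o$ and also hold for $F$. Hence
\begin{equation}
\label{eq:tails}
	\bigl| 1_{[x \ge 0]} - G(x) \bigr| \ \le \ C w(x)
	\quad\text{for} \ G \in \GG_n^o \cup \{F\} .
\end{equation}
So Fubini's theorem allows us to integrate the identity
\[
	\phi(z) \ = \ \phi(0) + \int \phi'(x) \bigl( 1_{[x \ge 0]} - 1_{[x \ge z]} \bigr) \, dx
\]
with respect to $G(dz)$ and $F(dz)$, which yields $\int \phi \, d(G - F) = \int \phi' (F - G) \, dx$. Consequently, with probability tending to one,
\begin{equation}
\label{eq:basic}
	D_n(\phi) \ \le \ \sup_{G \in \GG_n^o} \int |\phi'| \min\{ Cw, |G - F| \} \, dx .
\end{equation}
Here $|G - F| \le \delta_n$, and $\int |\phi'| \min\{Cw,\delta\} \, dx \to 0$ as $\delta \downarrow 0$ by dominated convergence. This proves (i).

Now assume Condition~(*), and note that $\eps_n^{1-\gamma} = n^{-1/2}$ and $1/n \le \eps_n \to 0$. Let $i := \lceil \lambda n \eps_n \rceil$ and $G \in \GG_n^o$. For large $n$, the bound in Condition~(*) applies to $|G - \Fn|$ on $[X_{(i)}, X_{(n-i)}]$. To the left of this interval, monotonicity places $G$ and $\Fn$ between $0$ and
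\[
	i/n + \kappa \eps_n^{1-\gamma} (i/n)^\gamma \ \le \ C \eps_n .
\]
To the right, the same holds for $1 - G$ and $1 - \Fn$. Thus on all of $\R$,
\[
	|G - F| \ \le \ B_n := |\Fn - F| + \kappa n^{-1/2} \bigl( \Fn (1 - \Fn) \bigr)^\gamma + C \eps_n .
\]
The Glivenko--Cantelli theorem now shows that $\delta_n \to_p 0$, so \eqref{eq:basic} is available.

At each point $x$ we have $\Ex (\Fn - F)^2 = F(1-F)/n$ and $\Ex \bigl( \Fn(1 - \Fn) \bigr) \le F(1-F)$. Moreover, $F(1-F) \le Cw$ by \eqref{eq:tails}, and $w^{1/2} \le w^\gamma$. So Jensen's inequality gives $\Ex B_n \le C (n^{-1/2} w^\gamma + \eps_n)$, and
\[
	\Ex \min\{Cw, B_n\}
	\ \le \ C \min\{ w, n^{-1/2} w^\gamma + \eps_n \}
	\ \le \ C \min\{ w, n^{-1/2} w^\gamma \} .
\]
The last step holds because $\min\{w,\eps_n\} \le \eps_n^{1-\gamma} w^\gamma = n^{-1/2} w^\gamma$. Therefore the integral $\int |\phi'| \min\{Cw, B_n\} \, dx$ has expectation at most $C R_n$. Part~(ii) follows from \eqref{eq:basic} and Markov's inequality.
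\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rates}]
For $\beta \in (0,1/2]$, the inequality $\min\{u,v\} \le u^{1 - 2\beta} v^{2\beta}$ implies
\[
	R_n \ \le \ n^{-\beta} \int |\phi'| w^\theta \, dx
	\quad\text{with} \ \theta := 1 - 2\beta(1 - \gamma) < 1 .
\]
In part~(ii), the assumption on $\beta$ means that $\theta > \max\{b_1/T_1, b_2/T_2\}$. Choosing $c_j \in (b_j/\theta, T_j)$ gives $\int |\phi'| w \, dx \le \int |\phi'| w^\theta \, dx < \infty$, and Theorem~\ref{thm:functionals} applies.

In part~(i), Theorem~\ref{thm:functionals} applies with any $c_j \in (0,T_j)$, and $\int |\phi'| w^\theta \, dx = O(\theta^{-k})$ uniformly in $\theta \in (0,1]$. If $\gamma > 0$, take $\beta = 1/2$, so that $\theta = \gamma$. If $\gamma = 0$, take $\beta = (1 - 1/\log n)/2$ for $n \ge 3$, so that $\theta = 1/\log n$ and $n^{-\beta} = (e/n)^{1/2}$.
\end{proof}

\end{document}
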